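# A short proof of the symmetrization theorem for antiderivatives of cyclically monotone operators in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Lucet and Wang showed that, in a real Hilbert space, the proximal average turns any method for assigning antiderivatives to cyclically monotone operators with finite nonempty graph into a method under which inverse operators receive conjugate functions. We give a short proof of their theorem in its full generality. The only result quoted is the Fenchel–Moreau theorem. The argument rests on two identities for the Moreau envelope that hold for arbitrary functions, and that can therefore be applied to the proximal average before it is known to be convex. Proximal mappings, Fitzpatrick functions, sum rules and Fenchel's duality theorem are not needed.

**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 26B25, 49N15, 52A41.

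**Keywords:** Antiderivative, cyclically monotone operator, Fenchel conjugate, Moreau envelope, primal-dual symmetry, proximal average.

## 1 Introduction

Throughout, $X$ is a real Hilbert space of arbitrary dimension, $q:=\frac12\|\cdot\|^2$, and $\Gamma$ is the set of proper lower semicontinuous convex functions from $X$ to $]-\infty,+\infty]$. An operator $A\colon X\rightrightarrows X$ is *cyclically monotone* if

$$\sum_{i=1}^n\langle a_{i+1}-a_i,a_i^*\rangle\le 0 \tag{1}$$

for every finite list $(a_1,a_1^*),\dots,(a_n,a_n^*)$ in its graph $\operatorname{gra}A$, with indices read modulo $n$. A function $f\in\Gamma$ is an *antiderivative* of $A$ if $\operatorname{gra}A\subseteq\operatorname{gra}\partial f$. Rockafellar [12] constructed an antiderivative for every cyclically monotone operator with nonempty graph. In 2005 he asked whether, for finite graphs, antiderivatives can be chosen in a way that respects convex duality (see [4, Section 1]).

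Bauschke, Lucet and Wang answered this question with their symmetrization theorem [4, Theorem 4.13]. Start from any choice $m_A$ of antiderivatives for the cyclically monotone operators on $X$ with finite nonempty graph, and form the proximal midpoint average of $m_A$ and $m_{A^{-1}}^*$. The result is again an antiderivative of $A$, and replacing $A$ by $A^{-1}$ replaces it by its conjugate.

The work in their proof lies in two results imported from Bauschke, Matoušková and Reich [5, Theorem 6.1]: the proximal average commutes with conjugation, and its proximal mapping is the average of the two proximal mappings. Other treatments of the proximal average can be found in [2, 3, 6, 8, 9] and [1, Section 14.2]. One established route to its properties represents it as an infimum over a product space and uses conjugate calculus. Another uses Moreau's characterization of envelopes [11], or the converse of his decomposition theorem given by Hiriart-Urruty and Plazanet [10]. The second route is the closest to ours.

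*Our aim is to prove the symmetrization theorem, together with everything it needs about the proximal average, from biconjugation alone.* We read off the Moreau envelope of the proximal average from its definition and conjugate once. This gives the conjugation formula. Convexity and lower semicontinuity follow from that formula, and the antiderivative property follows from the Fenchel–Young inequality.

None of the individual identities is new. The envelope formula and the comparison with the arithmetic average appear in [2]. Yu [13] takes the envelope formula as the definition of the proximal average, and Chen, Wang and Planiden [7, Theorem 5.1] prove it for prox-bounded functions in finite dimensions without assuming convexity. Our use of the Fenchel–Young inequality parallels the treatment of representers of monotone operators in [6]. What we contribute is the order of the argument, which makes the auxiliary theorems unnecessary.

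Section 2 establishes the required properties of the envelope (Lemma 2.2) and of the average (Proposition 2.4). Section 3 contains the symmetrization theorem (Theorem 3.2), a comparison with earlier proofs (Remark 3.3), and an explicit method (Example 3.4).

For any $f\colon X\to[-\infty,+\infty]$, we write $f^*(y):=\sup_{x\in X}\big(\langle x,y\rangle-f(x)\big)$. This function is always convex and lower semicontinuous. For $f\in\Gamma$, the relation $y\in\partial f(x)$ means that $f\ge f(x)+\langle\cdot-x,y\rangle$. The operator $A^{-1}$ has graph $\{(a^*,a)\mid(a,a^*)\in\operatorname{gra}A\}$.

## 2 Moreau envelopes and the proximal midpoint average

Here is the one result that we use without proof.

**Fact 2.1 (Fenchel–Moreau)** (See [1, Corollary 13.38].) *If $f\in\Gamma$, then $f^*\in\Gamma$ and $f^{**}=f$.*

For $f\in\Gamma$, the definitions of $f^*$ and $\partial f$ give the Fenchel–Young inequality

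$$f(x)+f^*(y)\ge\langle x,y\rangle,\quad\text{with equality if and only if } y\in\partial f(x). \tag{2}$$

The *Moreau envelope* [11] of an arbitrary function $f\colon X\to[-\infty,+\infty]$ is

$$Ef\colon z\mapsto\inf_{x\in X}\big(f(x)+q(z-x)\big). \tag{3}$$

The following properties are classical (see [1, Propositions 12.15, 13.24 and 14.1]). It is essential for us that (i) and (ii) require nothing of $f$.

**Lemma 2.2** *For every $f\colon X\to[-\infty,+\infty]$, we have:*

(i) $Ef=q-(f+q)^*$.

(ii) $(Ef)^*=f^*+q$.

(iii) *If $f\in\Gamma$, then $Ef$ is real-valued and continuous, and $Ef=(f^*+q)^*$.*

*Proof.* (i): Substitute $q(z-x)=q(z)-\langle x,z\rangle+q(x)$ into (3).

(ii): Writing $z=x+w$ and using $q^*=q$, we get

$$(Ef)^*(y)=\sup_{x,w\in X}\big(\langle x,y\rangle-f(x)+\langle w,y\rangle-q(w)\big)=f^*(y)+q(y). \tag{4}$$

(iii): Since $f$ is proper, $Ef<+\infty$. Since $(Ef)^*=f^*+q$ is not identically $+\infty$, also $Ef>-\infty$. The function $Ef$ is convex because the expression minimized in (3) is jointly convex in $(x,z)$. It is upper semicontinuous because it is an infimum of continuous functions. Letting $w\to0$ in the convexity inequality $Ef(z+w)\ge 2Ef(z)-Ef(z-w)$ then shows that it is also lower semicontinuous. Hence $Ef=(Ef)^{**}=(f^*+q)^*$, by Fact 2.1 and (ii). ∎

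**Definition 2.3** (See [5] and [4, Definition 4.10].) *The proximal midpoint average of $f\in\Gamma$ and $g\in\Gamma$ is*

$$\mathcal P(f,g):=\Big(\tfrac12(f+q)^*+\tfrac12(g+q)^*\Big)^*-q. \tag{5}$$

This expression is symmetric in $f$ and $g$. Its convexity is not apparent, and we do not assume it.

**Proposition 2.4** *For $f\in\Gamma$ and $g\in\Gamma$, we have:*

(i) $\mathcal P(f,g)^*=\mathcal P(f^*,g^*)$.

(ii) $\mathcal P(f,g)\in\Gamma$.

(iii) $\mathcal P(f,g)\le\frac12f+\frac12g$.

*Proof.* Set $h:=\frac12(f+q)^*+\frac12(g+q)^*$ and $p:=\mathcal P(f,g)=h^*-q$. The function $h$ is convex, being an average of conjugates. It equals $q-\frac12Ef-\frac12Eg$ by Lemma 2.2(i), so it is real-valued and continuous by Lemma 2.2(iii). Thus $h\in\Gamma$, and Fact 2.1 gives $(p+q)^*=h^{**}=h$.

(i): Apply Lemma 2.2(i) to $p$, and Lemma 2.2(iii) to $f$ and $g$:

$$Ep=q-h=\tfrac12Ef+\tfrac12Eg=\tfrac12(f^*+q)^*+\tfrac12(g^*+q)^*. \tag{6}$$

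The conjugate of the left side is $p^*+q$, by Lemma 2.2(ii). The conjugate of the right side is $\mathcal P(f^*,g^*)+q$, by (5). Now cancel $q$.

(ii): Applying (i) to $f^*$ and $g^*$ gives $p=\mathcal P(f^*,g^*)^*$, so $p$ is convex and lower semicontinuous. It is proper because $h^*$ is.

(iii): The definition of the conjugate gives $\langle x,z\rangle-h(z)\le\frac12f(x)+\frac12g(x)+q(x)$ for all $x$ and $z$ in $X$. Take the supremum over $z$ and subtract $q(x)$. ∎

## 3 Symmetrization of intrinsic methods

Let $\mathcal A$ be the set of cyclically monotone operators on $X$ whose graph is finite and nonempty. This set is closed under inversion. Indeed, shifting the index modulo $n$ gives

$$\sum_{i=1}^n\langle a_{i+1}^*-a_i^*,a_i\rangle=\sum_{i=1}^n\langle a_{i-1}-a_i,a_i^*\rangle, \tag{7}$$

and the right side is the sum in (1) for the reversed list.

**Definition 3.1** (See [4, Definitions 4.1 and 4.6].) *An intrinsic method is a mapping $m\colon\mathcal A\to\Gamma$ whose value $m_A$ at each $A\in\mathcal A$ is an antiderivative of $A$. It is primal-dual symmetric if $m_{A^{-1}}=m_A^*$ for every $A\in\mathcal A$.*

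We can now prove the main result of [4].

**Theorem 3.2 (symmetrization)** *Let $X$ be a real Hilbert space and let $m\colon\mathcal A\to\Gamma$ be an intrinsic method. Then*

$$\mathfrak m_A:=\mathcal P\big(m_A,m_{A^{-1}}^*\big)\qquad(A\in\mathcal A) \tag{8}$$

*defines a primal-dual symmetric intrinsic method.*

*Proof.* Fix $A\in\mathcal A$, and set $f:=m_A$ and $g:=m_{A^{-1}}^*$. By Fact 2.1, $g\in\Gamma$ and $g^*=m_{A^{-1}}$. Proposition 2.4(ii) gives $\mathfrak m_A\in\Gamma$, and Proposition 2.4(i) gives

$$\mathfrak m_A^*=\mathcal P(f^*,g^*)=\mathcal P\big(m_{A^{-1}},m_A^*\big)=\mathfrak m_{A^{-1}}. \tag{9}$$

It remains to show that $\mathfrak m_A$ is an antiderivative of $A$. Take $(a,a^*)\in\operatorname{gra}A$. Because $m$ is an intrinsic method, $a^*\in\partial f(a)$ and $a\in\partial g^*(a^*)$. We apply Proposition 2.4(iii) to the pairs $(f,g)$ and $(f^*,g^*)$, and then use the equality case of (2):

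$$\mathfrak m_A(a)+\mathfrak m_A^*(a^*)\le\tfrac12\big(f(a)+f^*(a^*)\big)+\tfrac12\big(g(a)+g^*(a^*)\big)=\langle a,a^*\rangle. \tag{10}$$

By (2), this means that $a^*\in\partial\mathfrak m_A(a)$. ∎

**Remark 3.3** The proof saves work at three points.

(i) *Convexity and conjugation.* In [4] these rest on [5, Theorem 6.1]. The recent treatment [9], set in the wider framework of proximal compositions, first derives a minimization formula from a conjugation rule with a qualification condition. It deduces convexity from that formula and computes the envelope afterwards (see Propositions 3.2, 3.6, 3.7 and 3.13 there). Alternatively, one can combine Moreau's identity $Ef+E(f^*)=q$ with its converse [10], which states that two convex functions with sum $q$ are the envelopes of a conjugate pair. Here, conjugating the single line (6) does the work of either route, with no separate convexity argument.

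(ii) *The antiderivative property.* In [4, Corollary 4.12], inclusion of graphs is translated into extension of resolvents, and the formula for the proximal mapping of the average is invoked. The proof of that formula in [9, Proposition 3.10] uses the subdifferential sum rule and the gradient of the envelope. Inequality (10) replaces these steps. We never need the infimum in (3) to be attained, or $Ef$ to be differentiable.

(iii) *Inversion.* The reindexing (7) replaces the passage through Fitzpatrick functions in [4, Corollary 2.12].

To deduce that primal-dual symmetric methods exist, one needs an intrinsic method to start from. We close by verifying the one in [4, Example 4.4], using Rockafellar's chain argument [12].

**Example 3.4** Let $A\in\mathcal A$. For each list $c=\big((a_1,a_1^*),\dots,(a_n,a_n^*)\big)$ in $\operatorname{gra}A$, where $n\ge1$, set

$$\ell_c(x):=\sum_{i=1}^{n-1}\langle a_{i+1}-a_i,a_i^*\rangle+\langle x-a_n,a_n^*\rangle, \tag{11}$$

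and let $m_A:=\sup_c\ell_c$. Then $m$ is an intrinsic method. Consequently, (8) yields an explicit primal-dual symmetric intrinsic method on every real Hilbert space.

*Proof.* By (1), $\ell_c(a_1)\le0$, so $\ell_c(x)\le\langle x-a_1,a_n^*\rangle$. Since $\operatorname{gra}A$ is finite and nonempty, $m_A$ is real-valued. As a supremum of continuous affine functions, it therefore belongs to $\Gamma$. Appending $(a,a^*)\in\operatorname{gra}A$ to the list $c$ shows that $m_A(x)\ge\ell_c(a)+\langle x-a,a^*\rangle$ for every $x\in X$. Taking the supremum over $c$ gives $a^*\in\partial m_A(a)$. ∎

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces* (second edition), Springer, 2017.

[2] H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, "The proximal average: basic theory", *SIAM Journal on Optimization*, vol. 19, pp. 766–785, 2008.

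[3] H. H. Bauschke, Y. Lucet, and M. Trienis, "How to transform one convex function continuously into another", *SIAM Review*, vol. 50, pp. 115–132, 2008.

[4] H. H. Bauschke, Y. Lucet, and X. Wang, "Primal-dual symmetric intrinsic methods for finding antiderivatives of cyclically monotone operators", *SIAM Journal on Control and Optimization*, vol. 46, pp. 2031–2051, 2007.

[5] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples", *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[6] H. H. Bauschke and X. Wang, "The kernel average for two convex functions and its application to the extension and representation of monotone operators", *Transactions of the American Mathematical Society*, vol. 361, pp. 5947–5965, 2009.

[7] J. Chen, X. Wang, and C. Planiden, "A proximal average for prox-bounded functions", arXiv:1909.06221, 2019.

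[8] P. L. Combettes, "Resolvent and proximal compositions", arXiv:2209.06200, 2022.

[9] P. L. Combettes and D. J. Cornejo, "Variational analysis of proximal compositions and integral proximal mixtures", arXiv:2408.07235, 2024.

[10] J.-B. Hiriart-Urruty and Ph. Plazanet, "Moreau's decomposition theorem revisited", *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, vol. S6, pp. 325–338, 1989.

[11] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien", *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.

[12] R. T. Rockafellar, "On the maximal monotonicity of subdifferential mappings", *Pacific Journal of Mathematics*, vol. 33, pp. 209–216, 1970.

[13] Y.-L. Yu, "Better approximation and faster algorithm using the proximal average", *Advances in Neural Information Processing Systems*, vol. 26, 2013.
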